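# Closedness for gains of a large investor under non-convex transient price impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large investor trades one risky asset under transient multiplicative price impact and a fixed credit line. Impact and resilience are non-linear. They are subject to monotonicity, sign and growth conditions, but to no convexity condition. We prove that the claims which predictable strategies can superreplicate form a closed set in probability, if the price noise has a non-degenerate continuous part or is a (time-changed) Lévy martingale with two-sided jumps of infinite activity. Asymptotically realizable proceeds are then realized or exceeded by a single strategy, and finite superhedging prices of claims in cash and shares are attained. For every compound Poisson noise with two-sided jumps, both conclusions fail for a suitable drift and impact. The proof replaces convex combinations by switching along a random Pareto frontier.

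*MSC2020 subject classifications:* 60H05, 60G51, 91G20, 93E20

## 1 Introduction

One can ask two things about the stability of a stochastic integral functional: whether it is continuous in its input, and whether its range is closed. Existence proofs depend on the second property, because a minimizing sequence of controls has no reason to converge. For frictionless markets it is provided by the closedness theorem of Delbaen and Schachermayer [DS94], whose proof rests on convex combinations of strategies.

For a large investor with transient price impact, the first question was answered by Becherer, Bilarev and Frentrup [BBF19]. They showed that her proceeds depend continuously on her strategy in Skorokhod's $M_1$ topology. One of their aims was to remove the distinction, due to [BB04], between realizable and *asymptotically realizable* proceeds. Continuity achieves this for convergent sequences of strategies. But strategies may also oscillate ever faster between several levels of impact. Since costs are non-linear, this can produce average costs that no fixed level offers.

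We treat arbitrary admissible sequences in the multiplicative model of [BBF19]. Our main Theorem 3.1 finds, for every sequence of strategies with a common credit line, one predictable strategy whose terminal portfolio dominates a cluster point of the given terminal portfolios. Hence the set of superreplicable claims is closed in probability. The filtration is arbitrary, positions need not be bounded, and no convexity is required. We assume a growth condition on impact and resilience. We also assume that the noise either has a non-degenerate continuous part, or is of Lévy type with two-sided jumps and infinite activity.

Infinite activity is the exact condition. For Lévy noise with a Brownian part or with jumps of both signs, closedness holds for all coefficients of the model if and only if the noise is not compound Poisson (Corollary 4.2). Thus it holds for two-sided noise of variance-gamma type, although such noise has finite variation.

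The closedness and existence results that we know for transient or temporary impact in continuous time rely on convexity, see [GR15, BD19, BV19] and the linear-quadratic theory in [AKU24]. In discrete time one can argue period by period, as in [BG16, NR25]. For the present model, [BB24] characterize superhedging prices of Markovian claims as viscosity solutions. They obtain an optimal hedge when the pricing equation has a sufficiently regular solution.

Closest in method is [HKM14], where minimal supersolutions of non-convex BSDEs are built by pasting and monotone limits, following [P99]. There the state is scalar, so the richer of two investors can always imitate the poorer. Under transient impact the state consists of cash and shares, and two portfolios are typically not comparable.

We first let strategies discard cash and shares until their portfolios lie near a common Pareto frontier. The frontier is a curve, so it is ordered, and one can pass from one strategy to another where they meet. An extremal choice, reminiscent of Peano's maximal solution, then gives convergent portfolio processes. For noise of infinite variation, this forces the controls to converge. For noise of finite variation the controls may keep oscillating. But oscillation leaves a surplus at jumps of the price, and infinitely many jumps provide enough surplus to implement the limit exactly.

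Section 2 describes the model, and Section 3 states and proves the main theorem. The counterexample is in Section 4 and applications are in Section 5. The appendix contains the construction needed for noise of finite variation.

## 2 Predictable strategies under transient multiplicative impact

Fix $T<\infty$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ with the usual conditions and trivial $\mathcal F_0$. Let $M$ be a square-integrable martingale with $\Delta M>-1$ and $A:=\langle M\rangle=\int_0^\cdot\alpha_s\,ds$, where $\alpha$ is bounded. For a bounded predictable $\xi$, the unaffected price solves
$$dS=S_-(\xi\,dA+dM),\qquad S_0>0 .$$

**Assumption 2.1.** For some $\varepsilon_0>0$ one of the following holds.

- **(D)** $d\langle M^c\rangle\ge\varepsilon_0\,dA$.
- **(J)** $M^c=0$, and the jump measure of $M$ has compensator $K(dz)\,dA_t$. Here $K$ is a deterministic measure with finite second moment that charges both $(-1,-\varepsilon_0]$ and $[\varepsilon_0,\infty)$.

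We say that $M$ has *infinite activity* if (D) holds, or if (J) holds with $K(\mathbb R)=\infty$.

Assumption 2.1 covers continuous $M$ and Lévy martingales with a Brownian part or two-sided jumps. These are the examples for which [BBF19, Sect. 4] verify absence of arbitrage. As there, Girsanov's theorem gives a measure $\mathbb Q\approx\mathbb P$ under which $M+\int\xi\,dA$ is a martingale whose angle bracket has a bounded density with respect to $A$. In case (D) one shifts $M^c$. In case (J) one multiplies $K$ by a bounded predictable factor on one of the two sets. So $S$ is a square-integrable $\mathbb Q$-martingale.

A position $\Theta$ causes the impact $dY=-h(Y)\,dA+d\Theta$, and trading takes place at the price $f(Y)S$. Put $F(y):=\int_0^yf(z)\,dz$.

**Assumption 2.2.** The function $f>0$ is continuous and non-decreasing with $f(0)=1$. The function $h$ is Lipschitz with constant $\kappa$, $h(0)=0$ and $yh(y)\ge0$. Moreover,
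$$|F(y)|+|h(y)|\to\infty\quad\text{as }y\to-\infty. \tag{2.1}$$

Both assumptions are in force throughout. Condition (2.1) holds for every $f$ under exponential resilience $h(y)=\kappa y$ with $\kappa>0$, and for every $h$ if $\inf f>0$.

By [BBF19, Thm. 3.7], the continuous extension of the proceeds to càdlàg strategies gives the bank account
$$\beta_t=\beta_{0-}+\int_0^tF(Y_-)\,dS-\int_0^tS\,(fh)(Y)\,dA-\big(S_tF(Y_t)-S_0F(Y_{0-})\big).$$
Let $N:=\Theta-Y$ and $C:=\beta+SF(Y)$. These are the shares and the cash left after a block trade that resets the impact to zero; $-N$ is the effective impact of [BB24]. The *portfolio* $X=(N,C)$ satisfies
$$dN=h(Y)\,dA,\qquad dC=F(Y)\,dS-S\,(fh)(Y)\,dA. \tag{2.2}$$

These equations need no path regularity, an observation used for additive impact in [AKU24]. So we take $Y$ as the control. A *strategy* is a predictable process $Y$ with
$$\int_0^T\big(F(Y)^2+|h(Y)|+|(fh)(Y)|\big)\,dA<\infty\quad\text{a.s.}$$
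We write $X^{x,Y}$ for the solution of (2.2) starting at $x\in\mathbb R^2$. The position is $\Theta=Y+N$, and the instantaneous liquidation value is
$$V^{x,Y}=C-SF(-N)\le C+SN. \tag{2.3}$$
It is a continuous, concave and non-decreasing function of $X$.

A *credit line* is an adapted càdlàg process $\Xi\ge0$ such that $\Xi/(1+S)$ is locally bounded. Examples are $a$, $a(1+S)$ and $a(1+\sup_{s\le\cdot}S_s)$ for constants $a\ge 0$. We fix $\Xi$, and let $\mathcal A(x)$ be the set of *admissible* strategies, those with $V^{x,Y}\ge-\Xi$. Vectors are ordered componentwise, and $\mathbf 1:=(1,1)$.

## 3 Closedness of the set of superreplicable claims

### 3.1 Main result

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold and let $M$ have infinite activity. Let $x_j\to x$ in $\mathbb R^2$ and $\bar Y^j\in\mathcal A(x_j)$, with portfolios $\bar X^j$. Then there is $Y\in\mathcal A(x)$ such that, for $t=T$ and for Lebesgue-almost every $t$,*
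$$X^{x,Y}_t\ \text{ dominates a cluster point of }\ (\bar X^j_t)_{j\ge1}\quad\text{a.s.}$$
*In particular, $V_T^{x,Y}\ge\liminf_jV_T^{x_j,\bar Y^j}$.*

Passing to almost surely convergent subsequences gives

**Corollary 3.2.** *Under the same assumptions, the set*
$$\mathcal C:=\{(x,H): H\le V^{x,Y}_T\text{ for some }Y\in\mathcal A(x)\}$$
*is closed in $\mathbb R^2\times L^0$. The same holds for $\mathbb R^2$-valued $H$, with $X^{x,Y}_T$ in place of $V_T^{x,Y}$.*

Condition (2.1) cannot be dropped. For $h=0$, $f(y)=e^y$ and $x=0$, the liquidation values are integrals $\int u\,dS$ with $u>-1$, cf. [BB24]. With $\Xi=1+S$ and non-constant $S$, the claim $S_0-S_T$ is then reached only in the limit.

The rest of this section proves Theorem 3.1.

### 3.2 Plans and a priori bounds

Passing to a subsequence, assume $x_j\le x+\mathbf 1/j$. Let $\mu:=\mathbb P\otimes(dt+\delta_T)/(T+1)$. Unless another measure is named, "a.e." refers to $\mathbb P\otimes dA\ll\mu$. The function $\hat h:=(f\wedge1)h$ satisfies
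$$h\le\hat h\le fh,\qquad|\hat h|\le\kappa|F|. \tag{3.1}$$

We let the investor discard cash and shares, and we temporarily grant her the better rate $\hat h$ on a small set. A *plan* $p=(Y,E,X)$ consists of a strategy $Y$, a predictable set $E\subset\Omega\times[0,T)$ and an adapted càdlàg process $X=(N,C)$ with
$$dN\le h^E(Y)\,dA,\qquad dC\le u\,dS-S\,(fh)(Y)\,dA. \tag{3.2}$$
Here $u:=F(Y)$ and $h^E:=h1_{E^c}+\hat h1_E$, and the inequalities mean that the differences are non-decreasing processes.

Let $\mathcal Q_k$ be the set of plans such that

- $X_0\le x+\mathbf 1/k$ and $\mu(E)\le1/k$;
- almost surely, for every $t$ there is $j\ge k$ with $X_t\ge\bar X^j_t$.

The sets $\mathcal Q_k$ decrease in $k$. By (2.3), their elements satisfy $C+SN\ge-\Xi$.

**Lemma 3.3.** *The following are bounded in probability, uniformly over $\mathcal Q_1$: the total variations of $N$ and of $C-\int uS_-\,dM$, and*
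$$\sup_t|X_t|,\qquad\int_0^T\big(u^2+|h^E(Y)|+|(fh)(Y)|\big)\,dA .$$
*In case (J) there is a finite random variable $\Gamma$, the same for all these plans, with $|u|\le\Gamma(1+|X_-|)$ a.e.*

*Proof.* Choose stopping times $\tau_a\le T$ with $\mathbb P[\tau_a=T]\to1$ as $a\to\infty$ and $\Xi\le a(1+S)$ on $[0,\tau_a]$. It suffices to work on such an interval. The initial values $X_0$ are bounded, since they are bounded above and $C_0+S_0N_0\ge-\Xi_0$.

Put $\hat N:=N_0+\int\hat h(Y)\,dA\ge N$ and $W:=C+a+S(\hat N+a)\ge0$. By (3.1) and (3.2),
$$dW=\pi\,dS-dD,\qquad\pi:=u+\hat N+a,\qquad dD\ge S\,(fh-\hat h)(Y)\,dA\ge0 .$$
So $W^*:=W+D$ is a non-negative local $\mathbb Q$-martingale with bounded initial value. Hence $\sup W^*$, $\sup W$ and $D$ are bounded in probability.

In case (D), Itô's formula for $e^{-W^*}$ gives
$$\mathbb E_{\mathbb Q}\int e^{-W^*_-}\pi^2S_-^2\,d\langle M^c\rangle\le2 .$$
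In case (J), we have $W^*_-+\pi S_-\Delta M\ge0$ at all jumps. By compensation, $\varepsilon_0|\pi|S_-\le W^*_-$ a.e. In both cases $\int\pi^2dA$ is bounded in probability.

Since $|d\hat N|\le\kappa(|\pi|+|\hat N|+a)\,dA$, Gronwall's lemma bounds $\sup|\hat N|$. This bounds $\int u^2dA$ and $\sup|C|$. From $N\ge-(\Xi+C)/S$ we get a bound for the non-decreasing process $\hat N-N$, which dominates $\int(\hat h-h^E)(Y)\,dA$. Together with the bound for $D$ and (3.1), this proves the first assertion.

Finally, $W':=C+a+S(N+a)$ is non-negative and $\Delta W'\le(u+N_-+a)\Delta S$. In case (J), compensation gives $\varepsilon_0|u+N_-+a|S_-\le W'_-$ a.e., and the last assertion follows. ∎

### 3.3 Compactness by switching

For $z\in\mathbb R^2$ define
$$w^{k,m}_t(z):=\max_{k\le j\le m}\min\big(z_1-\bar N^j_t,\;z_2-\bar C^j_t\big),\qquad w^k:=\sup_mw^{k,m},\qquad w:=\inf_kw^k .$$
Thus $w_t(z)\in[-\infty,\infty]$ measures how far $z$ lies above the lower Pareto frontier of the tail of the given sequence.

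Each of these functions is non-decreasing in $z$, and increases by $r$ when $r\mathbf 1$ is added to $z$. Their arctangents are therefore $1$-Lipschitz in the maximum norm, and so converge locally uniformly in $z$ for every $(\omega,t)$. By Lemma 3.3,
$$\arctan w^{k,m}(X)\xrightarrow{m\to\infty}\arctan w^k(X)\xrightarrow{k\to\infty}\arctan w(X) \tag{3.3}$$
in $L^1(\mu)$, uniformly over $\mathcal Q_1$. We restrict attention to the decreasing sets
$$\mathcal P_k:=\{p\in\mathcal Q_k:\mu(w(X)>1/k)\le1/k\}.$$
For two plans $p,q$ and $\rho>0$, let
$$B_\rho(p,q):=\{X^p\ge X^q+\rho\mathbf 1\}\cup\{X^q\ge X^p+\rho\mathbf 1\}.$$

**Lemma 3.4.** *Each $\mathcal P_k$ is non-empty. For every $\rho>0$, we have $\sup_{p,q\in\mathcal P_l}\mu(B_\rho(p,q))\to0$ as $l\to\infty$.*

*Proof.* Fix $m\ge k$ and put $\varepsilon:=1/(2k)$. Start with an index $i\in[k,m]$ that minimizes $\bar N^i_0+\bar C^i_0$. Follow $\bar X^i$ until the first time at which $\bar X^j\le\bar X^i-\varepsilon\mathbf 1$ for some $j\in[k,m]$. Among such $j$, move to one that minimizes $\bar N^j+\bar C^j$, and repeat.

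By right-continuity the switching times increase strictly. There are finitely many of them, because each switch lowers $N$ by at least $\varepsilon$ and the $\bar N^j$ have finite variation. Every switch discards cash and shares. We thus obtain a plan in $\mathcal Q_k$ with $E=\emptyset$ and $w^{k,m}(X)<\varepsilon$ at all times. By (3.3) and $w\le w^k$, it belongs to $\mathcal P_k$ for large $m$.

For $p,q\in\mathcal P_l$ we have $w^l(X^q)\ge0$. So $w^l(X^p)\ge\rho$ on $\{X^p\ge X^q+\rho\mathbf 1\}$, whereas $w(X^p)\le1/l$ outside a set of measure $1/l$. The second claim follows from (3.3). ∎

The position along the frontier is measured by $Z:=N-C$. The key step is that one can approximately take maxima in this coordinate.

**Lemma 3.5.** *For every $k$ there is $l$ with the following property. For all $p,q\in\mathcal P_l$ there is $r\in\mathcal P_k$ with $\mu(Z^r<Z^p\vee Z^q-1/k)\le1/k$.*

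*Proof.* Put $\eta:=1/(8k)$, and let $0<\rho<\delta\le\eta$.

*Step 1: the switching rule.* At each time one of the two plans is followed (superscript $\mathrm f$) and the other is not (superscript $\mathrm o$). Start with one that has the larger $Z_0$. Exchange the roles as soon as
$$Z^{\rm o}\ge Z^{\rm f}+\delta\quad\text{and}\quad C^{\rm o}\le C^{\rm f}+\rho. \tag{3.4}$$
The labels are taken right-continuous, so with these labels (3.4) fails at all times. Let $J_t$ count the switches in $(0,t]$, and let $Y_t$ be the control of the plan followed just before $t$.

Between consecutive switches, $Z^p-Z^q$ moves by at least $2\delta$. So its martingale part or its finite variation part from Lemma 3.3 moves by at least $\delta$. The total variation of the latter is bounded in probability. So is the angle bracket of the former, and hence the sum of its squared increments along the switching times. For fixed $\delta$, therefore, $J_T$ is bounded in probability uniformly in $p,q$ and $\rho$.

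Let $G:=\{N^{\rm o}-\rho>N^{\rm f}\}$. On $G\setminus B_\rho$ we have $C^{\rm o}<C^{\rm f}+\rho$. Hence $Z^{\rm o}<Z^{\rm f}+\delta$ there, and so $N^{\rm o}-N^{\rm f}<2\delta$. Similarly, $Z^{\rm o}\ge Z^{\rm f}+\delta$ forces $C^{\rm o}>C^{\rm f}+\rho$ and then $N^{\rm o}>N^{\rm f}+\rho$. Thus
$$G\subset B_\rho\cup\{\rho<|N^p-N^q|<2\delta\},\qquad Z^{\rm f}\ge Z^p\vee Z^q-\delta\ \text{ outside }B_\rho. \tag{3.5}$$

*Step 2: the cost of switching.* Define
$$\tilde N:=N^{\rm f}\vee(N^{\rm o}-\rho),\qquad\tilde C:=C^{\rm f},\qquad R:=\rho J+\kappa\int_0^\cdot1_G\,(|u^p|+|u^q|)\,dA .$$
Let $E$ be the union of $E^p$, $E^q$ and $\{N^{\rm o}_--\rho>N^{\rm f}_-,\ 0<t<T\}$. The last set is predictable and differs from $G$ at only countably many times.

Exchanging the labels raises each of $\tilde N$ and $\tilde C$ by at most $\rho$. Apart from these exchanges, $d\tilde N\le(\hat h(Y^p)\vee\hat h(Y^q))\,dA$, so the singular part of $d\tilde N$ is non-positive. At Lebesgue-almost every time, the derivative of $\tilde N$ is that of $N^{\rm o}$ on $G$ and that of $N^{\rm f}$ outside $G$. With (3.1) we obtain
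$$d\tilde N\le h^E(Y)\,dA+dR,\qquad d\tilde C\le F(Y)\,dS-S\,(fh)(Y)\,dA+dR .$$

We pay for $R$ in advance. Let $\sigma:=\inf\{t:R_t+\rho\ge\eta\}\wedge T$, so that $R_\sigma\le\eta$. On $[0,\sigma]$ put
$$X^r:=(\tilde N,\tilde C)+(\eta-R)\mathbf 1 .$$
After $\sigma$ stop switching, and use the control and the increments of the plan followed at $\sigma$. This defines a plan $r$ with exceptional set $E$. At every time $X^r$ dominates $X^p$ or $X^q$, and $X^r_0\le x+(1/l+\eta)\mathbf 1$.

*Step 3: the choice of scales.* By Lemma 3.3 and the Cauchy–Schwarz inequality, there is $\eta'\in(0,\eta]$, independent of $p$ and $q$, such that $\mu(G)\le2\eta'$ implies
$$\mathbb P\Big[\kappa\int_0^T1_G(|u^p|+|u^q|)\,dA\ge\eta/2\Big]\le\eta .$$
By Step 1, for each $\delta$ there is $\rho(\delta)\in(0,\delta)$ with $\mathbb P[\rho(\delta)(J_T+1)\ge\eta/2]\le\eta$ for all $p,q$.

Fix an integer $I\ge1/\eta'$. Set $\delta_1:=\eta$, $\rho_i:=\rho(\delta_i)$ and $\delta_{i+1}:=\rho_i/2$. By Lemma 3.4, choose $l\ge4k$ with $\mu(B_{\rho_I}(p,q))\le\eta'$ for all $p,q\in\mathcal P_l$.

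Now let $p,q\in\mathcal P_l$. The intervals $(\rho_i,2\delta_i)$, $i\le I$, are disjoint. So for some $i$ we have $\mu(\rho_i<|N^p-N^q|<2\delta_i)\le\eta'$. Carry out Steps 1 and 2 with $(\delta_i,\rho_i)$. Then $\mu(G)\le2\eta'$ by (3.5), and hence $\mathbb P[\sigma<T]\le2\eta$.

On $\{\sigma=T\}\setminus G$ we have $X^r\le X^{\rm f}+\eta\mathbf 1$, and on $\{\sigma=T\}$ we have $Z^r\ge Z^{\rm f}$. Consequently
$$\mu(E)\le\tfrac2l+2\eta,\qquad\mu\big(w(X^r)>\tfrac1l+\eta\big)\le\tfrac2l+4\eta,\qquad\mu(Z^r<Z^p\vee Z^q-\eta)\le3\eta .$$
Since $2/l+4\eta\le1/k$, the plan $r$ is as required. ∎

**Proposition 3.6.** *There are plans $(Y^k,E_k,X^k)\in\mathcal Q_k$ with $\sum_k\mu(E_k)<\infty$, and a set $\mathbb T\subset[0,T]$ of full Lebesgue measure containing $0$ and $T$, such that $X^k_t$ converges a.s. for each $t\in\mathbb T$.*

*Proof.* The numbers $s_k:=\sup_{\mathcal P_k}\int\arctan Z\,d\mu$ decrease to a limit $s$. Choose $p_k\in\mathcal P_k$ with $\int\arctan Z^k\,d\mu\to s$. For each $k$, Lemma 3.5 gives
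$$\limsup_{i,j\to\infty}\int\arctan(Z^i\vee Z^j)\,d\mu\le s_k+5/k .$$
Since $|a-b|=2(a\vee b)-a-b$, the sequence $\arctan Z^k$ is Cauchy in $L^1(\mu)$. By Lemma 3.3, $Z^k$ is Cauchy in $\mu$-measure.

Outside $B_\rho(p_i,p_j)$, both components of $X^i-X^j$ have modulus at most $|Z^i-Z^j|+\rho$. By Lemma 3.4, $X^k$ is Cauchy in $\mu$-measure. The initial values are bounded constants, so a suitable subsequence has the stated properties. ∎

Write $X_t=(N_t,C_t):=\lim_kX^k_t$ for $t\in\mathbb T$. It remains to find a strategy $Y$ with
$$X^{x,Y}_t\ge X_t\quad\text{a.s. for every }t\in\mathbb T. \tag{3.6}$$

Indeed, $X^k_t\ge\bar X^{j_k}_t$ for random indices $j_k\ge k$. The sequence $\bar X^{j_k}_t$ is bounded above and satisfies $\bar C+S\bar N\ge-\Xi$, so it is bounded. Its cluster points are dominated by $X_t$. By monotonicity of the liquidation value, (3.6) also gives $V^{x,Y}_t\ge-\Xi_t$ for $t\in\mathbb T$. Right-continuity extends this to all $t$, so $Y\in\mathcal A(x)$.

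### 3.4 Noise of infinite variation

Assume (D), or (J) with $\int|z|K(dz)=\infty$.

*Step 1: the controls converge.* Let $U:=C^k-C^l$ and $v:=(u^k-u^l)S_-$. For $0<\theta\le1/2$ put
$$\varphi(z):=\sqrt{z^2+\theta^2},\qquad\psi(z,y):=\varphi(z+y)-\varphi(z)-\varphi'(z)y\ge0 .$$
We have $|\varphi'|\le1$, and $\psi$ is $2$-Lipschitz in $y$. By Lemma 3.3, the total variation of $U-\int v\,dM$ is bounded in probability. Itô's formula and Lemma 3.3 therefore show that
$$\frac12\int_0^T\varphi''(U_-)v^2\,d\langle M^c\rangle+\sum_{t\le T}\psi(U_{t-},v_t\Delta M_t) \tag{3.7}$$
is bounded in probability, uniformly in $k,l,\theta$.

For $|z|\le\theta^2$ we have $\varphi''(z)\ge1/(3\theta)$ and $\psi(z,y)\ge|y|/2-2\theta$. Fix $\eta>0$ and let $O:=\{|U_-|\le\theta^2,\ |v|\ge\eta\}$. Then $g(\theta)\int_0^T1_O\,dA$ is uniformly bounded in probability, where
$$g(\theta):=\frac{\varepsilon_0\eta^2}{6\theta}\ \text{ in case (D)},\qquad g(\theta):=\int\big((\eta|z|/2-2\theta)^+\wedge1\big)K(dz)\ \text{ in case (J)}.$$
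In case (D) this is immediate from (3.7). In case (J), the expression is the terminal value of the compensator of an increasing process that has jumps at most $1$ and is dominated by (3.7). So Lenglart's inequality applies.

In both cases $g(\theta)\to\infty$ as $\theta\to0$. For fixed $\theta$, we have $\int1_{\{|U_-|>\theta^2\}}dA\to0$ in probability as $k,l\to\infty$. Hence $(u^k)$ is Cauchy in $\mathbb P\otimes dA$-measure. Along a subsequence, $u^k\to u$ a.e.

By Fatou's lemma and Lemma 3.3,
$$\int_0^T\liminf_k\big((u^k)^2+|h(Y^k)|+|(fh)(Y^k)|\big)\,dA<\infty\quad\text{a.s.},$$
where we used that $1_{E_k}\to0$ a.e. By (2.1), the limit $Y:=\lim F^{-1}(u^k)$ is therefore finite a.e. It defines a strategy with $F(Y)=u$. Write $X^{x,Y}=(N^Y,C^Y)$.

*Step 2: proof of (3.6).* Let $\zeta$ be predictable with $\int_0^T\zeta^2dA<\infty$, and put
$$\epsilon^k:=\frac1k+\int_0^\cdot\Big[\big(h^{E_k}(Y^k)-h(Y)\big)^++S_-\big((fh)(Y)-(fh)(Y^k)\big)^++S_-|u^k-u|(|\xi|+|\zeta|)\Big]dA .$$
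We claim that $\epsilon^k_T\to0$ in probability. We have $u^k\to u$ a.e., and $\int(u^k)^2dA$ is bounded in probability. Splitting at $|u^k-u|=1$ and using the Cauchy–Schwarz inequality gives $\int\chi|u^k-u|\,dA\to0$ in probability for every pathwise square-integrable $\chi$. The first two integrands tend to zero a.e. By (3.1), they are bounded by $\kappa(1+S_-)|u^k-u|$ plus a fixed pathwise integrable process. This proves the claim.

With $R^k:=\int(u^k-u)S_-\,dM$, we have
$$N^k\le N^Y+\epsilon^k,\qquad C^k\le C^Y+R^k+\epsilon^k. \tag{3.8}$$
The first inequality gives $N_t\le N^Y_t$. For the second we use the credit line. As long as $\epsilon^k\le1$, it implies
$$R^k\ge-\Psi,\qquad\Psi:=\sup_{s\le\cdot}\big(\Xi_s+S_s(|N^Y_s|+1)+|C^Y_s|+1\big).$$
The process $\Psi$ is locally integrable.

Fix $t\in\mathbb T$ and a stopping time $\tau\le T$ with $\mathbb E\Psi_\tau<\infty$. Let $B:=\{C_t>C^Y_t,\ \tau\ge t\}\in\mathcal F_{\tau\wedge t}$, and let $\Pi$ be the martingale with terminal value $1_B$. Take $\zeta:=d\langle\Pi,M\rangle/dA$, which is square-integrable by the Kunita–Watanabe inequality. Then $|\langle\Pi,R^k\rangle|\le\epsilon^k$.

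Up to $\sigma_k:=\tau\wedge t\wedge\inf\{s:\epsilon^k_s\ge1\}$, the local martingale $\Pi R^k-\langle\Pi,R^k\rangle$ is bounded below by $-\Psi_\tau-1$. Hence
$$\mathbb E\big[\Pi_{\sigma_k}R^k_{\sigma_k}\big]\le\mathbb E[\epsilon^k_T\wedge1]\to0 .$$
On $\{\epsilon^k_T<1\}$ the variable on the left equals $1_BR^k_t$. By (3.8) and Fatou's lemma, $\mathbb E[1_B(C_t-C^Y_t)]\le0$, so $B$ is null. Localization gives (3.6).

### 3.5 Noise of finite variation

Assume (J) with $\int|z|K(dz)<\infty$ and $K(\mathbb R)=\infty$. The cash dynamics in (2.2) now read
$$dC=b(Y)\,dA+F(Y)\Delta S,\qquad b_t(y):=S_{t-}\Big(\Big(\xi_t-\int z\,K(dz)\Big)F(y)-(fh)(y)\Big).$$
The jump times of $S$ a.s. avoid any predictable $\mathbb P\otimes dA$-null set, so such sets can be ignored.

*Step 1: truncation.* Let $\Lambda:=1+\limsup_k|u^k|$. By Lemma 3.3,
$$\Lambda\le1+\Gamma\big(1+\liminf_k\sup_t|X^k_t|\big)<\infty\quad\text{a.e.}$$
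Let $G_k:=E_k\cup\{|u^k|>\Lambda\}$ and $\tilde Y^k:=Y^k1_{G_k^c}$. Then $|F(\tilde Y^k)|\le\Lambda$. Moreover $h(\tilde Y^k)$ and $b(\tilde Y^k)$ are bounded above by $\Lambda':=\text{const}\cdot(1+S_-)\Lambda$.

Since $1_{G_k}\to0$ a.e., the Cauchy–Schwarz inequality gives $\int1_{G_k}|u^k|\,dA\to0$ in probability. By Lenglart's inequality, also $\sum1_{G_k}|u^k\Delta S|\to0$ in probability. So along a subsequence there are random variables $\epsilon_k\to0$ a.s. such that, for all $s<t$,
$$N^k_t-N^k_s\le\int_s^th(\tilde Y^k)\,dA+\epsilon_k,\qquad C^k_t-C^k_s\le\int_s^tb(\tilde Y^k)\,dA+\sum_{(s,t]}F(\tilde Y^k)\Delta S+\epsilon_k. \tag{3.9}$$

*Step 2: the limit has average drifts and worst-case jumps.* Every sequence of non-negative measurable functions on a finite measure space has forward convex combinations that converge almost everywhere in $[0,\infty]$, see [DS94, Lemma A1.1]. Applying this twice, we find forward convex combinations of $(h,b)(\tilde Y^k)$ that converge a.e. to a predictable pair $(h^*,b^*)$ with components in $[-\infty,\Lambda']$.

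Let $\mathbb T_0\subset\mathbb T$ be any countable dense set containing $0$ and $T$. For $s<t$ in $\mathbb T_0$, Fatou's lemma and (3.9) give
$$N_t-N_s\le\int_s^th^*\,dA,\qquad C_t-C_s\le\int_s^tb^*\,dA+\sum_{(s,t]}\Lambda|\Delta S|. \tag{3.10}$$
In particular $h^*$ and $b^*$ are pathwise integrable. Put $m_r:=\liminf_kF(\tilde Y^k_r)\Delta S_r$. For $r\in(s,t]$, (3.9) also gives
$$C_t-C_s\le m_r+\int_s^t\Lambda'\,dA+\sum_{(s,t]\setminus\{r\}}\Lambda|\Delta S|. \tag{3.11}$$

Enclose finitely many jump times in disjoint intervals with endpoints in $\mathbb T_0$. Use (3.11) on these intervals and (3.10) on the rest. Shrink the intervals, and then exhaust the jump times. This yields, for $t\in\mathbb T_0$ and hence for every $t\in\mathbb T$,
$$X_t\le x+\Big(\int_0^th^*\,dA,\ \int_0^tb^*\,dA+\sum_{r\le t}m_r\Big)\quad\text{a.s.} \tag{3.12}$$

*Step 3: two levels of impact suffice.* For a.e. $(\omega,t)$ there are $y_0,y_1\in\mathbb R$ and $\lambda\in[0,1]$ with
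$$(h^*,b^*)\le(1-\lambda)(h,b)(y_0)+\lambda(h,b)(y_1),\qquad\liminf_kF(\tilde Y^k)\le F(y_i)\le\limsup_kF(\tilde Y^k). \tag{3.13}$$

To see this, use Carathéodory's theorem to write each convex combination from Step 2 with three of its points. Pass to a subsequence along which the weights converge and the three levels converge in $[-\infty,\infty)$. If a level tends to $-\infty$, then $h\to-\infty$ along it by (2.1), because $F$ stays bounded. Since $h^*$ is finite, its weight tends to zero, and its contribution to both coordinates is asymptotically non-positive. So $(h^*,b^*)$ is dominated by a point of a triangle spanned by finite limiting levels. It is then dominated by a point on an edge of this triangle, which gives (3.13).

A correspondence into $\mathbb R^3$ with measurable graph and non-empty values has a selection that is measurable for the completed $\sigma$-field [CV77, Thm. III.22]. So we may take $y_0,y_1,\lambda$ predictable. We label the levels such that $h(y_1)\ge h(y_0)$. By (3.13),
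$$m\le\min\big(F(y_0)\Delta S,\ F(y_1)\Delta S\big).$$

*Step 4: exact implementation.* Where $\lambda\in\{0,1\}$, take $Y=y_\lambda$. At the other points where $h(y_0)=h(y_1)$, take a level with the larger value of $b$. Split the remaining set into countably many predictable sets $\mathcal D$, each satisfying the hypotheses of Lemma A.1 for
$$g^1:=h(y_1)-h(y_0),\qquad g^2:=b(y_1)-b(y_0),\qquad v:=(F(y_1)-F(y_0))S_- .$$
On each of them take $Y=y_1$ on the set $B$ from that lemma, and $Y=y_0$ on $\mathcal D\setminus B$.

The jump term in (A.1) is exactly the sum over $\mathcal D$ of $F(Y)\Delta S-\min_iF(y_i)\Delta S$. We have $|F(Y)|\le\Lambda$ and $h(Y),b(Y)\le\Lambda'$, so the inequalities (A.1) can be summed over all pieces. With (3.13) this gives, for all $t$,
$$\int_0^th(Y)\,dA\ge\int_0^th^*\,dA,\qquad\int_0^tb(Y)\,dA+\sum_{r\le t}F(Y_r)\Delta S_r\ge\int_0^tb^*\,dA+\sum_{r\le t}m_r .$$
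In particular $h(Y)$ and $b(Y)$ are integrable, so $Y$ is a strategy. Now (3.6) follows from (3.12). This completes the proof of Theorem 3.1. ∎

**Remark 3.7.** Lemma 3.5 uses that the frontier is one-dimensional. We make no claim for several assets or several impact factors.

## 4 Failure of closedness under finite activity

In the example of [BG16] a superhedging price is not attained because positions become unbounded. In the following example they stay bounded, and the cause is oscillation.

**Theorem 4.1.** *Let $M$ be a square-integrable compensated compound Poisson process relative to $(\mathcal F_t)$, with $\Delta M>-1$ and jumps of both signs. Then there are a constant $\xi$, a strictly increasing $f\in C^1$ and a linear $h$ satisfying Assumption 2.2, a credit line, an endowment $x$ and a claim $H$ with the following properties.*

1. *For every $\varepsilon>0$, some $Y\in\mathcal A(x)$ with values in $\{1,2\}$ satisfies $V^{x,Y}_T\ge H-\varepsilon$.*
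2. *No $Y\in\mathcal A(x)$ satisfies $V^{x,Y}_T\ge H$.*

*Proof.* Here $A_t=\alpha t$ for a constant $\alpha>0$. Normalize $S_0=1$ and take $\xi:=\int zK(dz)$, so that $S$ is constant between jumps. Take $h(y):=y/\alpha$ and
$$f(y):=1+\tfrac{13}2y-3y^2+\tfrac12y^3\ \text{ for }y\ge0,\qquad f(y):=e^{13y/2}\ \text{ for }y\le0 .$$
Then $f'>0$ and $f(1)=5$, $f(2)=6$, $f(3)=7$. The function $\ell(y):=2-(7-f(y))y$ equals $\frac12(y-1)^2(y-2)^2$ for $y\ge0$, and is at least $2$ for $y\le0$. So $\ell\ge0$, with zeros exactly at $1$ and $2$.

Let $\tau$ be the first jump time and $x:=(-3-\frac32T,\,0)$. Define a reference process $X^*=(N^*,C^*)$ as follows.

- Before $\tau$, let $X^*_t:=x+(\frac32,-\frac{17}2)\,t$. This is the average of the dynamics for $Y=1$ and $Y=2$.
- At $\tau$, let $C^*$ jump by $\min(F(1)\Delta S_\tau,F(2)\Delta S_\tau)$.
- After $\tau$, let $X^*$ follow (2.2), with $Y=2$ up to time $(\tau+T)/2$ and $Y=1$ afterwards.

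Then $N^*_T=-3$. Put $H:=C^*_T-S_TF(3)$.

Let $Y^n$ take the values $2,1,2,1,\dots$ on consecutive intervals of length $T/(2n)$ up to $\tau$, and agree with the reference control afterwards. Its portfolio satisfies $N^n\ge N^*$ and $C^n\ge C^*-7T/(4n)$. All $Y^n$ are admissible for $\Xi:=a(1+\sup_{s\le\cdot}S_s)$, if the constant $a$ is large. This proves 1.

Suppose that $Y\in\mathcal A(x)$, with portfolio $(N,C)$, satisfies $V_T\ge H$. Put $e:=N-N^*$ and $U:=C-C^*+7Se$. Convexity of $F$ gives
$$V\le C+7S(N+3)-SF(3).$$
Hence $U_T\ge0$, and $U$ is bounded below by a multiple of $-(1+\sup S)$, which is $\mathbb Q$-integrable. After $\tau$, the process $U$ is a stochastic integral with respect to $S$ minus $\int S\ell(Y)\,dt$. So it is a $\mathbb Q$-supermartingale there, and $U_\tau\ge0$ on $\{\tau\le T\}$.

Before $\tau$ we have $U_t=-\int_0^t\ell(Y_s)\,ds$. On $\{\tau>t\}$, the event $\{\tau>T\}$ has positive conditional probability given $\mathcal F_t$. Therefore $U_T\ge0$ forces $U=0$ on $[0,\tau\wedge T)$, and so $Y\in\{1,2\}$ a.e. on this interval. On $\{\tau\le T\}$ we obtain
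$$0\le U_\tau=(F(Y_\tau)+7e_\tau)\Delta S_\tau-\min\big(F(1)\Delta S_\tau,F(2)\Delta S_\tau\big).$$
Both signs of the jump are possible, so compensation yields
$$F(1)\le F(Y)+7e\le F(2)\quad\text{a.e. on }[0,\tau\wedge T].$$
Thus $e\ge0$ where $Y=1$, and $e\le0$ where $Y=2$. Since $\dot e=Y-\frac32$, we get $e\dot e\le0$. With $e_0=0$ this gives $e=0$ on $[0,\tau\wedge T]$, which contradicts $|\dot e|=\frac12$. ∎

Together with Corollary 3.2, this gives

**Corollary 4.2.** *Let $M$ be a square-integrable Lévy martingale relative to $(\mathcal F_t)$, with $\Delta M>-1$, that has a Brownian part or jumps of both signs. Then $\mathcal C$ is closed for all $\xi,f,h,\Xi$ as in Section 2 if and only if $M$ is not a compensated compound Poisson process.*

## 5 Application examples

In this section Assumptions 2.1 and 2.2 hold and $M$ has infinite activity.

### 5.1 Existence of cheapest superhedges

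Describe a liability by the requirement $C_T\ge\Phi(N_T)$. Here $\Phi(\omega,n)$ is jointly measurable, and non-increasing and right-continuous in $n$. Two examples are the following.

- Delivery of $\eta$ shares and $H$ in cash, for arbitrary $\mathcal F_T$-measurable $\eta$ and $H$, corresponds to $\Phi(n)=H+S_TF(\eta-n)$.
- A continuous non-decreasing payoff $\phi$ of the *affected* price after liquidation, such as a cash-settled call, corresponds to $\Phi(n)=\phi(S_Tf(-n))+S_TF(-n)$.

**Corollary 5.1.** *Fix $n_0\in\mathbb R$. If the set of $c$ for which some $Y\in\mathcal A(n_0,c)$ achieves $C_T\ge\Phi(N_T)$ is non-empty, then it has a smallest element. The same holds under an additional American constraint $V_t\ge H_t$ for all $t$, with a càdlàg process $H$.*

*Proof.* The credit line at time $0$ bounds $c$ from below. Apply Theorem 3.1 to a minimizing sequence. Each constraint on $X_t$ defines a closed upper set, so it passes to cluster points and to every vector that dominates one. Right-continuity extends the American constraint to all $t$. ∎

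No Markov property, completeness or regularity of a value function is needed.

### 5.2 The asymptotically realizable proceeds

For continuous prices we can describe exactly what strategies of finite variation achieve in the limit.

**Corollary 5.2.** *Let $M$ be continuous and $\Xi$ constant. Then $(x,H)\in\mathcal C$ if and only if there are $x_k\to x$ and $Y^k\in\mathcal A(x_k)$, with càdlàg positions $\Theta^k$ of finite variation, such that $(H-V_T^{x_k,Y^k})^+\to0$ in probability.*

*Proof.* Sufficiency follows from Corollary 3.2. For necessity, let $Y\in\mathcal A(x)$ superreplicate $H$. Truncate $Y$, and then average it over a short preceding time window. By dominated convergence in (2.2), this gives continuous adapted $Y^k$ of finite variation with
$$\mathbb P\big[\sup_t|V_t^{x,Y^k}-V_t^{x,Y}|\ge1/k\big]\le1/k .$$
Start from $x_k:=x+(0,1/k)$ and follow $Y^k$. Liquidate if the continuous process $|V^{x,Y^k}-V^{x,Y}|$ reaches $1/k$. Up to that time the liquidation value dominates $V^{x,Y}\ge-\Xi$, and afterwards it is constant. So this strategy is admissible, and it covers $H$ with probability at least $1-1/k$. ∎

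### 5.3 Optimal investment

Maximizing expected utility also needs concavity. In the standard specifications, concavity appears in the variable $F(Y)$.

**Corollary 5.3.** *Let $h(y)=\kappa y$ with $\kappa>0$, and let $f\in C^1$ be such that $yf'(y)/f(y)$ is non-decreasing, for instance $f(y)=e^{\lambda y}$ with $\lambda>0$. Let $\mathcal U:\mathbb R\to\mathbb R$ be concave, non-decreasing and bounded above, and let $H\in L^0$. If $\mathcal A(x)\neq\emptyset$, then $\mathbb E[\mathcal U(V^{x,Y}_T-H)]$ has a maximizer in $\mathcal A(x)$.*

*Proof.* The function $h\circ F^{-1}$ is concave. The function $(fh)\circ F^{-1}$ is convex, since its derivative at $F(y)$ is $\kappa(1+yf'(y)/f(y))$. By (2.2) and (2.3), taking convex combinations of $F(Y)$ therefore preserves admissibility. The resulting liquidation value dominates the corresponding combination of liquidation values.

Take a maximizing sequence. Its terminal values are bounded below by $-\Xi_T$. By the lemma of [DS94] quoted above, forward convex combinations of them converge a.s. Theorem 3.1 gives an admissible strategy whose terminal value dominates the limit. It is optimal by concavity and Fatou's lemma. ∎

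## A Appendix

The next lemma replaces a mixture of two controls by a predictable choice between them. It holds the first coordinate above its target at all times, and pays for the error in the second out of the jumps.

**Lemma A.1.** *Assume (J) with $K(\mathbb R)=\infty$. Let $\mathcal D$ be a predictable set, $\lambda,g^1,g^2,v$ predictable processes and $R\ge2$ a constant. Suppose that on $\mathcal D$*
$$1/R\le\lambda\le1-1/R,\qquad1/R\le g^1\le R,\qquad|g^2|\le R,$$
*and that either $v\ge1/R$ throughout $\mathcal D$ or $v\le-1/R$ throughout $\mathcal D$. Then there is a predictable $B\subset\mathcal D$ such that a.s., for all $t$,*
$$\begin{aligned}&\int_0^t(1_B-\lambda1_{\mathcal D})\,g^1\,dA\ge0,\\&\int_0^t(1_B-\lambda1_{\mathcal D})\,g^2\,dA+\sum_{(0,t]}\big(1_B(v\Delta M)^++1_{\mathcal D\setminus B}(v\Delta M)^-\big)\ge0.\end{aligned} \tag{A.1}$$

*Proof. Step 1: tracking with a sure error bound.* Let $g:=(g^1,g^2,1)$, so that $|g|\le2R$ on $\mathcal D$. For a predictable $I\subset\mathcal D$ and $\theta>0$, we construct a predictable $B=B(I,\theta)\subset I$ such that
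$$e:=\int_0^\cdot(1_B-\lambda1_I)\,g\,dA\quad\text{satisfies}\quad e^1\ge0\ \text{ and }\ |e|\le\theta. \tag{A.2}$$

Put $\epsilon:=\theta/(2R^3+1)$. Let $B$ coincide with $I$ until the time $\sigma$ at which $e^1$ reaches $\epsilon$. Up to then $\int1_I\,dA\le R^2\epsilon$, so $|e|\le2R^3\epsilon$.

After $\sigma$ we use Blackwell's steering rule [Bl56]. On $(t_i,t_{i+1}]$, where $t_i:=\sigma+i\delta$, let
$$B:=I\cap\{(e_{t_i}-e_\sigma)\cdot g\le0\}.$$
Every increment of $e$ within this step has a non-positive scalar product with $e_{t_i}-e_\sigma$. Its norm is at most $2R\|\alpha\|_\infty\delta$. Hence, for $t\ge\sigma$,
$$|e_t-e_\sigma|^2\le(T/\delta+1)(2R\|\alpha\|_\infty\delta)^2 .$$
This is at most $\epsilon^2$ for small $\delta$, which proves (A.2).

*Step 2: the surplus from jumps.* Put $\sigma_0:=T$ and, for $n\ge1$,
$$\sigma_n:=\inf\Big\{t:\int_0^t1_{\mathcal D}\,dA>2^{-n}\Big\}\wedge T,\qquad\Omega_n:=\{\sigma_n<T\}.$$
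For $n\ge0$ let $I_n:=\mathcal D\cap(\sigma_{n+1},\sigma_n]$. Let $W_n(\theta)$ be the jump sum in (A.1), taken over $I_n$ with $B=B(I_n,\theta)$. It is $\mathcal F_{\sigma_n}$-measurable.

The measure $K$ has infinite mass on one half-line. Let $K_r$ be its mass on the part of this half-line where $|z|>r$. Then $K_r\to\infty$ as $r\to0$. Since $v$ has a fixed sign, there is one of the two sets $B$ and $I_n\setminus B$, call it $B'$, on which every such jump contributes at least $r/R$.

On $\Omega_n$ we have $\int1_{I_n}dA=2^{-n-1}$. If $\theta\le2^{-n-2}/R$, the third coordinate of (A.2) gives $\int1_{B'}dA\ge2^{-n-2}/R$ there. For a counting process $P$ with continuous compensator $\tilde P$, the process $e^{\tilde P}1_{\{P=0\}}$ is a supermartingale. Hence
$$\mathbb P\big[\Omega_n,\ W_n(\theta)<r/R\big]\le\exp\big(-K_r2^{-n-2}/R\big)\qquad\text{for all }\theta\le2^{-n-2}/R. \tag{A.3}$$

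In particular, $W_n(\theta)>0$ a.s. on $\Omega_n$ for these $\theta$. The bound in (A.3) does not depend on $\theta$. So we can choose numbers $\theta_n\le2^{-n-2}/R$ in $\mathbb D:=\{2^{-i}:i\ge1\}$ with
$$\mathbb P\big[\Omega_n,\ W_n(\theta_n)<\theta_{n-1}\big]\le2^{-n},\qquad n\ge1. \tag{A.4}$$

*Step 3: each interval pays for the next.* There is no first interval, so we use coupling from the past, in the spirit of [PW96]. For $\theta\in\mathbb D$ with $\theta\le\theta_n$, define $\phi_n(\theta)$ as follows. On $\Omega_n$ it is the largest element of $\mathbb D$ not exceeding $\theta_{n-1}\wedge W_n(\theta)$. Outside $\Omega_n$ it is $\theta_{n-1}$.

By (A.4) and the Borel–Cantelli lemma, a.s. $\phi_n(\theta_n)=\theta_{n-1}$ for all large $n$. Therefore the sequence in
$$\vartheta_n:=\lim_{m\to\infty}\phi_{n+1}\circ\dots\circ\phi_m(\theta_m)$$
is eventually constant. The limit is $\mathbb D$-valued and $\mathcal F_{\sigma_{n+1}}$-measurable. It satisfies $\vartheta_n\le W_{n+1}(\vartheta_{n+1})$ on $\Omega_{n+1}$. The set
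$$B:=\bigcup_{n\ge0}\ \bigcup_{\theta\in\mathbb D}\{\vartheta_n=\theta\}\cap B(I_n,\theta)$$
is thus predictable, and the first inequality in (A.1) follows from (A.2).

For $t\in(\sigma_{n+1},\sigma_n]$, all the events $\Omega_j$ with $j>n$ occur. The integral in the second inequality is at least
$$-\sum_{j\ge n}\vartheta_j\ \ge\ -\sum_{j>n}W_j(\vartheta_j).$$
All the jumps in the last sum occur before $t$, so the second inequality holds. For $t\le\inf_n\sigma_n$ both integrals vanish. ∎
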